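# The Noise Threshold of Binary Search in $d$ Dimensions: Learning Halfspaces from Unreliable Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a halfspace from counterexamples when each answer is corrupted independently with probability $p$. The learner must propose halfspaces, and these have $d$ degrees of freedom. For $d=1$ this is noisy binary search, where $O(\log(1/\varepsilon))$ queries suffice at margin $\varepsilon$ for every $p<1/2$. We show that in dimension $d$ the critical noise rate is exactly
$$p_d=\frac1{\lceil d/2\rceil+1}.$$
Below this rate, $\varepsilon^{-o(1)}$ queries suffice. At or above it, $\Omega(\varepsilon^{-1/d})$ queries are necessary. For large $d$ the threshold is almost twice the rate $1/(d+1)$ given by the centerpoint argument. We also prove nearly matching bounds above the threshold. In particular, at any constant noise rate and in sufficiently high dimension, the query complexity is $\varepsilon^{-\Theta(d)}$ as $\varepsilon\to0$. The same threshold holds for cutting-plane methods with a noisy separation oracle.

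## 1 Introduction

*Learning from counterexamples* is a basic form of interactive learning (Angluin, 1988). The learner proposes a classifier, and a teacher either accepts it or exhibits an example that it gets wrong. For linear classifiers, each counterexample is a hyperplane that separates the proposed weights from the correct ones. A well-chosen proposal discards a constant fraction of the candidates, so the number of rounds is logarithmic in the required precision (Maass and Turán, 1994).

Here we consider a teacher who errs at random. In one dimension such errors cost only a constant factor, as long as the teacher is right more often than not. We ask how much of this robustness survives in higher dimension.

Repeating a query and taking a vote does not answer the question. A wrong classifier has many valid counterexamples, so two honest answers need not agree. Repetition yields only a list of linear constraints, most of which are true. The weights that satisfy most constraints of such a list need not form a convex set, and the usual analysis of cutting planes no longer applies.

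We determine the noise rate at which fast search becomes impossible, and we estimate the cost of search beyond that rate. Our results count queries and place no restriction on computation.

The rest of this section reviews earlier work and lists our contributions. Section 2 defines the model. Section 3 presents the algorithm, the threshold and the bounds above it. Section 4 discusses what remains open. Proofs are collected in Appendix A.

### 1.1 Related Work

Binary search with random errors goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Waeber, Frazier and Henderson (2013) prove geometric convergence of probabilistic bisection, and raise its extension to several dimensions as a direction for research. The noiseless counterpart of such an extension is the center-of-gravity method, whose analysis rests on Grünbaum (1960). Nowak (2011) treats noisy search over general hypothesis classes with label queries. There, every query has a unique correct answer.

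If the learner may propose classifiers that are not halfspaces, every $p<1/2$ can be tolerated with a logarithmic number of queries. This follows from the weighted majority algorithm (Littlestone and Warmuth, 1994). Emamjomeh-Zadeh and Kempe (2017) develop it into a general theory of interactive learning, with the same combination of random errors and adversarial answers that we use. Their results do not provide a learner that proposes only halfspaces.

For such a *proper* learner, the best guarantee we know at small margins is a standard combination of multiplicative weights with the centerpoint theorem (Rado, 1946). At a centerpoint, every answer contradicts at least a $1/(d+1)$ fraction of the weight. This gives $O_{d,p}(\log(1/\varepsilon))$ queries when $p<1/(d+1)$. The constant in the centerpoint theorem is tight, so that argument goes no further. We know of no earlier subpolynomial upper bound beyond this rate, and of no superlogarithmic lower bound for any $p<1/2$.

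Corruptions have also been studied in contextual search (Paes Leme, Podimata and Schneider, 2022). In that problem the learner sees the direction of the cut before it acts, and the feedback is one bit.

Our proofs use several known ideas. The upper bound below the threshold combines the van Kampen–Flores theorem (see Matoušek, 2003) with an affine non-concentration condition of the kind studied by Oberlin (2000). The upper bound above the threshold uses the induction from the sunflower lemma (Erdős and Rado, 1960). The lower bounds combine approximate fingerprints (Angluin, 1990) with the usual indistinguishability argument for contaminated distributions. One of them uses polynomials of the type found in the Chebyshev–Markov–Stieltjes separation theorem (Szegő, 1975).

### 1.2 Contributions

We establish the following.

- **The exact threshold.** In every fixed dimension $d$, the query complexity is subpolynomial in $1/\varepsilon$ if and only if $p<1/(\lceil d/2\rceil+1)$.
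- **The exponent above the threshold.** For every $\gamma>0$, the exponent of $1/\varepsilon$ lies between $c_\gamma p^{1+\gamma}(d+1)-1$ and $2p(d+1)$.
- **The dependence on dimension.** At a margin of order $1/d$, every proper learner needs $\exp(\Omega(pd))$ queries once $pd$ exceeds a constant. This is tight up to a logarithmic factor in the exponent. Constant noise therefore separates proper from improper learning exponentially.

## 2 Background and Notation

This section defines the learning problem and states the standard results that we use.

### 2.1 Learning from Noisy Counterexamples

Let $d\ge1$, $D=d+1$ and $0<\varepsilon<1$. We consider halfspaces through the origin of $\mathbb R^D$, which is the usual representation of affine halfspaces in $\mathbb R^d$. We write $\mathbb S$ for the unit sphere of $\mathbb R^D$ and $\sigma$ for its uniform probability measure.

Each example is multiplied by its label. An *instance* is then a nonempty subset $Z$ of the unit ball, unknown to the learner, for which some $v^*\in\mathbb S$ satisfies
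$$\langle v^*,z\rangle\ge\varepsilon\qquad\text{for all }z\in Z.$$
A hypothesis $w\in\mathbb R^D$ is *correct* if $\langle w,z\rangle>0$ for all $z\in Z$. Its possible counterexamples form the set
$$Z_w=\{z:\|z\|\le1,\ \langle w,z\rangle\le0\}.$$

The learner queries hypotheses one at a time. An *honest answer* to $w$ is "accept" if $w$ is correct, and any element of $Z\cap Z_w$ otherwise. After each query an independent coin is tossed. With probability $1-p$ the teacher gives an honest answer of its choice. With probability $p$ the answer is *corrupted* and may be anything. The learner knows $p$ and $\varepsilon$, but does not see the coins.

We denote by $Q(d,p,\varepsilon)$ the smallest number of queries with which a randomized learner outputs a correct hypothesis with probability at least $2/3$, for every instance and every teacher.

### 2.2 Standard Results

Besides Hoeffding's inequality and Carathéodory's theorem, we use the following facts.

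**(F1) Covering.** A ball of radius $a$ in $\mathbb R^D$ is covered by at most $(1+2a/b)^D$ balls of radius $b$. For $\mathbb S$ the same holds with $a=1$ and centers on $\mathbb S$.

**(F2) John's theorem** (John, 1948). Every convex body in $\mathbb R^d$ has an affine image that lies between the centered balls of radii $1/d$ and $1$. If $a_1,\dots,a_R$ span $\mathbb R^r$, there is an inner product $\langle\cdot,\cdot\rangle_*$ whose unit ball contains every $a_i$ and lies in $\sqrt r\,\mathrm{conv}(\pm a_i)$. Moreover, some random vector $a$, supported on the $a_i$ with $\|a_i\|_*=1$, satisfies $\mathbb E\langle a,u\rangle_*^2=\|u\|_*^2/r$ for all $u$.

**(F3) Borsuk–Ulam.** Every continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero.

**(F4) Gaussian quadrature** (Szegő, 1975). For every finite nonnegative measure on $[-1,1]$, some nonnegative measure on at most $r$ points of $[-1,1]$ has the same moments up to degree $2r-1$.

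**(F5) Small values of polynomials** (Carbery and Wright, 2001). Let $z$ be a polynomial of degree at most $\ell$ in $n$ variables whose coefficient vector has norm one. If $x$ is uniform on $[-1,1]^n$, then $\mathbb P[|z(x)|\le u]\le C_{n,\ell}\,u^{1/\ell}$ for all $u>0$.

## 3 Binary Search with Noisy Counterexamples

We now present the algorithm and the matching lower bounds.

### 3.1 Preliminaries

Both directions depend on how many candidates a single repeated query can refute. Fix a tolerance $q\in(0,1/2]$. For a finitely supported distribution $\nu$ on the unit ball, the *refuted set* is
$$R_q(\nu)=\big\{v\in\mathbb S:\ \nu\{z:\langle v,z\rangle<\varepsilon/2\}\ge q\big\}.$$

**Definition 1 (Decisive query).** Let $\mu$ be a probability measure on $\mathbb S$. A query $w$ is *$(q,\kappa)$-decisive* for $\mu$ if $\mu(R_q(\nu))\ge\kappa$ for every finitely supported distribution $\nu$ on $Z_w$.

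We call $\mu$ *admissible* if it is uniform on a Borel set $V$ with $\sigma(V)\ge(\varepsilon/5)^D$.

**Definition 2 (Evasive prior).** A distribution of targets $v\in\mathbb S$ is *$(p,\kappa)$-evasive* if, for every $w\in\mathbb R^D$, some distribution $\nu_w$ on $Z_w$ satisfies
$$\mathbb P_v\big[\nu_w\{z:\langle v,z\rangle<\varepsilon\}>p\big]\le\kappa .$$
When the event in brackets occurs, we say that $w$ *exposes* $v$.

### 3.2 The Threshold

Algorithm 1 uses a tolerance $q$ that overestimates the noise rate. It repeats a decisive query and discards the candidates that disagree with too many answers.

> **Algorithm 1: Search by decisive queries**
>
> **Require:** tolerance $q\in(p,1/2]$, progress $\kappa>0$, confidence $\delta$
>
> 1. Set $T=\lfloor\kappa^{-1}D\ln(5/\varepsilon)\rfloor+1$, $M=\lceil\ln(T/\delta)/(2(q-p)^2)\rceil$ and $V=\mathbb S$.
> 2. Repeat $T$ times:
>    - If $\sigma(V)<(\varepsilon/5)^D$, report failure.
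>    - Choose a $(q,\kappa)$-decisive query $w$ for the uniform measure on $V$, and ask it $M$ times.
>    - If more than half of the answers are "accept", return $w$.
>    - Replace each answer outside $Z_w$, including "accept", by the zero vector. Let $\nu$ be the empirical distribution of the resulting $M$ vectors.
>    - Set $V\leftarrow V\setminus R_q(\nu)$.

**Lemma 1.** *Suppose that every admissible measure has a $(q,\kappa)$-decisive query. Then Algorithm 1 uses at most $TM$ queries and returns a correct hypothesis with probability at least $1-\delta$.*

*Proof.* See Appendix A.1.

The following geometric lemma is the main step of the analysis.

**Lemma 2.** *Let $d=2k-2$ with $k\ge2$, and let $m\ge2$. Every admissible measure has a $(q,\kappa)$-decisive query with*
$$q=\frac{m-1}{km},\qquad \kappa=\exp\!\Big(-C_{d,m}\,\big(\ln(e/\varepsilon)\big)^{m/(m+1)}\Big).$$

*Proof.* See Appendix A.2.

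The proof finds $m$ groups of $k$ small clusters of candidates, together with a query that lies in the convex hull of any two groups. A counterexample can then agree with all the members of at most one group. So it contradicts nearly a $1/k$ fraction of the clusters, even when it contradicts only a $1/(d+1)$ fraction of the whole measure.

**Theorem 1 (Below the threshold).** *Let $k=\lceil d/2\rceil+1$ and $p<1/k$. Put $m=\lfloor1/(1-kp)\rfloor+1$. Then*
$$Q(d,p,\varepsilon)\le\exp\!\Big(C_{d,p}\,\big(\ln(e/\varepsilon)\big)^{m/(m+1)}\Big).$$

*Proof.* See Appendix A.3.

In the other direction, an evasive prior allows the teacher to give answers whose distribution does not depend on the target.

**Lemma 3.** *If $p\in(0,1)$ and a $(p,\kappa)$-evasive prior exists, then $Q(d,p,\varepsilon)\ge\frac2{3\kappa}-1$.*

*Proof.* See Appendix A.4.

**Theorem 2 (At and above the threshold).** *Let $k\ge2$, $d\ge2k-3$ and $1/k\le p<1$. Then*
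$$Q(d,p,\varepsilon)\ge c_k\,\varepsilon^{-1/(2k-3)}-1.$$

*Proof.* See Appendix A.5.

For $k=\lceil d/2\rceil+1$ we have $2k-3\le d$. The two theorems therefore meet exactly.

**Corollary 1 (Noise threshold).** *Fix $d$ and $p<1$, and let $\varepsilon\to0$. If $p<p_d$, then $Q(d,p,\varepsilon)\le\varepsilon^{-o(1)}$. If $p\ge p_d$, then $Q(d,p,\varepsilon)=\Omega(\varepsilon^{-1/d})$.*

For example, halfplanes can be learned with subpolynomially many queries at every noise rate below $1/2$. Halfspaces in three dimensions need $\Omega(\varepsilon^{-1/3})$ queries at noise rate $1/3$.

### 3.3 Query Complexity above the Threshold

Beyond the threshold, Algorithm 1 still improves on exhaustive search. Decisive queries can now be found near sums of at most $k$ candidates.

**Theorem 3 (General upper bound).** *Let $k\ge2$ and $p<1/k$. For an absolute constant $C$,*
$$Q(d,p,\varepsilon)\le\frac{C\,kD^2\ln^2(7k/\varepsilon)}{(1/k-p)^2}\left(\frac{7k}{\varepsilon}\right)^{D/k}.$$

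*Proof.* See Appendix A.6.

The next two results show that this bound is close to optimal, first in $\varepsilon$ and then in $d$.

**Theorem 4 (Dependence on the margin).** *For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $d$, all $p\in(0,1/2)$ and all sufficiently small $\varepsilon$,*
$$Q(d,p,\varepsilon)\ge c_{d,p,\gamma}\,(1/\varepsilon)^{\,c_\gamma p^{1+\gamma}D-1}-1 .$$

*Proof.* See Appendix A.7.

**Theorem 5 (Dependence on the dimension).** *If $0<p\le1/2$ and $\varepsilon\le1/(7D)$, then*
$$Q(d,p,\varepsilon)\ge\tfrac23\,e^{(pD-3)/24}-1 .$$

*Proof.* See Appendix A.8.

We now apply Theorem 3 with $k=\lceil1/p\rceil-1$ for the first statement below, and with $k=\min\{\lfloor1/(2p)\rfloor,D\}$ for the second.

**Corollary 2.**

1. *For fixed $d$ and $p\in(0,1/2)$, we have $Q=O(\varepsilon^{-2pD})$. Hence, for fixed $p$ and all sufficiently large $d$, $Q=\varepsilon^{-\Theta_p(d)}$ as $\varepsilon\to0$.*
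2. *For $0<p\le1/4$, we have $Q\le(D/\varepsilon)^{O(1+pD)}$. Hence, if $\varepsilon\le1/(7D)$ is inverse polynomial in $D$ and $pD$ exceeds a sufficiently large constant, then $\ln Q$ lies between $\Omega(pD)$ and $O(pD\ln D)$.*

### 3.4 Discussion and Extensions

We close the section by examining the assumptions of the model.

**The power of the teacher.** The upper bounds allow every answer to depend on the whole history. The lower bounds use a teacher without memory. It draws honest and corrupted answers from two distributions that depend only on the query and the target. Some variety among honest answers is essential: if each query had one fixed honest answer, a majority vote would remove any noise below $1/2$.

**Known domains and separation oracles.** The threshold does not depend on the example set being unknown. In the *grid problem*, the domain is $\{-N,\dots,N\}^D\setminus\{0\}$, and the target is a halfspace through the origin with no domain point on its boundary. In the *feasibility problem*, an unknown open convex subset $K$ of the unit ball of $\mathbb R^d$ contains a ball of radius $\varepsilon$. An honest answer to a point accepts it or separates it from $K$, and the learner must find a point of $K$. In both problems, answers are corrupted as in Section 2.1.

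**Corollary 3.** *Fix $d$ and $p<1$. If $p<p_d$, the grid and feasibility problems can be solved with $N^{o(1)}$ and $\varepsilon^{-o(1)}$ queries, respectively. If $p\ge p_d$, they require $\Omega(N^{1/d})$ and $\Omega(\varepsilon^{-1/d})$ queries.*

*Proof.* See Appendix A.9.

## 4 Discussion

The ability of binary search to withstand noise close to $1/2$ extends to the plane and no further. In dimension $d$, subpolynomial search is possible exactly when $p<1/(\lceil d/2\rceil+1)$. In particular, for $d\ge3$ no multivariate version of probabilistic bisection can achieve logarithmic query complexity for all $p<1/2$ against a general separation oracle.

Three questions remain open. For $1/(d+1)\le p<p_d$ our bound is subpolynomial but not polylogarithmic, and we do not know whether $O(\log(1/\varepsilon))$ queries suffice. Above the threshold, the exponents in Theorems 3 and 4 differ by a factor of $O_\gamma(p^{-\gamma})$ and an additive constant. Finally, we have not studied the computational cost of finding decisive queries.

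## Appendix A: Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every batch has fewer than $qM$ corrupted answers. Assume this event. Since $q\le1/2$, a batch has a majority of acceptances if and only if its query is correct.

Let $G=\{v\in\mathbb S:\|v-v^*\|\le\varepsilon/2\}$. By (F1) and rotation invariance, $\sigma(G)\ge(\varepsilon/5)^D$. Every honest counterexample $z$ satisfies $\langle v,z\rangle\ge\varepsilon/2$ for all $v\in G$. So no point of $G$ is ever removed, and the uniform measure on $V$ stays admissible.

Each round that does not return multiplies $\sigma(V)$ by at most $1-\kappa$. After $T$ such rounds we would have $\sigma(V)\le e^{-\kappa T}<(\varepsilon/5)^D$, contradicting $G\subseteq V$. ∎

### A.2 Proof of Lemma 2

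Here $d=2k-2$, and constants depend only on $d$ unless marked otherwise. We need two auxiliary results. The first is the linear case of a van Kampen–Flores theorem, whose short proof we include.

**Lemma 4.** *Given $k$ triples of points in $\mathbb R^{2k-2}$, one can choose two different members $f_i,a_i$ of the $i$th triple, for each $i$, so that $\mathrm{conv}(f_1,\dots,f_k)$ meets $\mathrm{conv}(a_1,\dots,a_k)$.*

*Proof.* Write the points as $y_{ij}$. Let $W$ be the $2k$-dimensional space of $k\times3$ matrices whose rows sum to zero. For $b\in W$, obtain $\tilde b$ by subtracting from each row its median. The map $b\mapsto\tilde b$ is continuous and odd, and $\tilde b\ne0$ when $b\ne0$. Each row of $\tilde b$ has at most one positive and at most one negative entry.

By (F3), the map $b\mapsto\sum_{i,j}\tilde b_{ij}(y_{ij},1)\in\mathbb R^{2k-1}$ vanishes at some unit vector $b$. The points with positive coefficients and those with negative coefficients then have intersecting convex hulls. Each of these two sets uses at most one member of each triple. Complete them to two disjoint selections. ∎

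The second result makes this crossing stable under perturbation.

**Lemma 5.** *Let $0<s\le1$. Let $\lambda$ be a probability measure on the unit ball of $\mathbb R^d$ such that*
$$\lambda\{y:\mathrm{dist}(y,H)\le\tau\}\le C\tau^s\quad\text{for every hyperplane $H$ and every $\tau>0$.}\tag{1}$$
*Let $A_1,\dots,A_k$ be subsets of the ball, each of measure at least $\beta\in(0,1/2]$. Then there are sets $F_i,A_i'\subseteq A_i$, each of measure at least $\beta^{C/s}$, such that*
$$\frac1k\sum_{i=1}^k a_i'\in\mathrm{conv}(f_1,\dots,f_k,a_1,\dots,a_k)\tag{2}$$
*for all choices of $f_i\in F_i$ and $a_i,a_i'\in A_i'$.*

*Proof.* Put
$$\tau=(c\beta)^{1/s}\le1,\qquad r=\frac{\tau^2}{8k^2D},\qquad\rho=\frac r3 .$$
Partition $\mathbb R^d$ into cubes of diameter $\rho$. For each $i$, draw three points from $\lambda$ conditioned on $A_i$, all independently. With positive probability the following two properties hold.

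- **(i)** Each sampled point is at distance at least $\tau$ from the affine hull of any $d$ others.
- **(ii)** Each point drawn from $A_i$ lies in a cube whose intersection with $A_i$ has measure at least $c\beta\rho^d$.

Indeed, by (1) and a union bound, (i) fails with probability at most $C\tau^s/\beta\le1/4$. At most $C\rho^{-d}$ cubes meet the ball, so (ii) also fails with probability at most $1/4$ if its constant is small enough. Fix a sample with both properties.

Lemma 4 selects $2k=d+2$ sampled points $f_i^0,a_i^0$ and probability vectors $\alpha,\eta$ with
$$\sum_i\alpha_if_i^0=\sum_i\eta_ia_i^0.\tag{3}$$

We first show that $\alpha_i\ge\tau/(2k)$ for every $i$. Choose $l$ with $\eta_l\ge1/k$. Let $g$ be an affine function with unit gradient that vanishes on the $d$ selected points other than $f_i^0$ and $a_l^0$. By (3) and (i),
$$2\alpha_i\ge\alpha_i|g(f_i^0)|=\eta_l|g(a_l^0)|\ge\tau/k .$$

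Next, let $\bar a=\frac1k\sum_ia_i^0$. We claim that, for every unit vector $u$, the function $h(y)=\langle u,y-\bar a\rangle$ is at least $r$ at some selected point.

Suppose instead that $h<r$ at all of them. Since $\sum_ih(a_i^0)=0$, we have $h(a_i^0)>-kr$ for all $i$. By (3), $\sum_i\alpha_ih(f_i^0)>-kr$, and so $\alpha_ih(f_i^0)>-2kr$ for all $i$. It follows that $|h|\le4k^2r/\tau$ at every selected point.

Take any $D$ selected points $y_1,\dots,y_D$. By (i), their barycentric coordinate functions $b_j$ have gradients of norm at most $1/\tau$. Since $h=\sum_jh(y_j)b_j$,
$$1=\|\nabla h\|\le D\cdot\frac{4k^2r}{\tau^2}=\frac12 .$$
This contradiction proves the claim.

Let $F_i$ and $A_i'$ be the intersections of $A_i$ with the cubes that contain $f_i^0$ and $a_i^0$. Each point in (2) is within $\rho$ of the corresponding selected point, and $x=\frac1k\sum_ia_i'$ is within $\rho$ of $\bar a$. So, for every unit vector $u$, some point $y$ among the $f_i$ and $a_i$ has $\langle u,y-x\rangle\ge r-2\rho>0$. This proves (2).

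Finally, by (ii) the measures of these sets are at least $c\beta\rho^d\ge c\beta(c\beta)^{2d/s}\ge\beta^{C/s}$. ∎

We can now prove Lemma 2. Let $\mu$ be admissible.

*Step 1: passing to an affine chart.* The sphere is covered by $2D$ regions, according to the index and the sign of a coordinate of largest absolute value. One region has $\mu$-measure at least $1/(2D)$. By symmetry, assume it is the region where the last coordinate is largest and positive.

Restrict $\mu$ to this region and push it forward by $v\mapsto(v_1,\dots,v_d)/v_D$. The result is a measure $\mu_0$ on $[-1,1]^d$ with mass at least $1/(2D)$ and density at most $C\varepsilon^{-D}$. If $v$ maps to $y$, then $\langle v,z\rangle$ has the same sign as the affine function $h_z(y)=\langle(y,1),z\rangle$.

*Step 2: obtaining non-concentration.* Fix $0<s\le1/2$. Let $S$ be the supremum of $\mu_0(E)/\mathrm{vol}(E)^s$ over convex bodies $E$. It is finite because $\mu_0(E)\le\mu_0(E)^s\le(C\varepsilon^{-D}\mathrm{vol}\,E)^s$. Taking $E=[-1,1]^d$ shows that $S\ge c$.

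Choose $E$ with ratio at least $S/2$. Then
$$\mu_0(E)\ge c\,\mathrm{vol}(E)^s\ge c\big(\varepsilon^D\mu_0(E)\big)^s,$$
and therefore
$$\mu_0(E)\ge c\,\varepsilon^{2Ds}.\tag{4}$$

Let $\lambda$ be $\mu_0$ conditioned on $E$. By (F2), choose affine coordinates in which $E$ lies between the balls of radii $1/d$ and $1$. For a slab $U$ of half-width $\tau$, the choice of $E$ gives
$$\lambda(U)\le2\left(\frac{\mathrm{vol}(E\cap U)}{\mathrm{vol}(E)}\right)^{s}\le C\tau^s.$$
Thus $\lambda$ satisfies (1).

*Step 3: nesting the crossings.* Start with $A_i^0=E$ for all $i$ and $\beta=1/2$. Apply Lemma 5 successively $m$ times. This produces sets $F_i^j,A_i^j\subseteq A_i^{j-1}$ for $j=1,\dots,m$, all of $\lambda$-measure at least $2^{-(C/s)^m}$. Pick one point from each $A_i^m$, and let $x$ be their average.

Choose arbitrary points $f_i^j\in F_i^j$. If $j<j'$, both $F_i^{j'}$ and $A_i^m$ are contained in $A_i^j$. So (2) gives
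$$x\in\mathrm{conv}\big(f_1^j,\dots,f_k^j,\ f_1^{j'},\dots,f_k^{j'}\big).$$
Consequently, an affine function $h$ with $h(x)\le0$ can be positive on all of $f_1^j,\dots,f_k^j$ for at most one $j$. It is nonpositive on at least $m-1$ of the $km$ chosen points.

*Step 4: the query.* Return to the coordinates of Step 1 and put $w=(x,1)$. Let $\nu$ be a finitely supported distribution on $Z_w$. Every $z\in Z_w$ has $h_z(x)\le0$. Averaging over $\nu$, one of the $km$ chosen points $f$ satisfies
$$\nu\{z:h_z(f)\le0\}\ge\frac{m-1}{km}=q .$$
The point of $\mathbb S$ that corresponds to $f$ lies in $R_q(\nu)$.

The points $f_i^j$ were arbitrary, so some set $F_i^j$ is refuted entirely. Otherwise we could have chosen an unrefuted point from each. By (4),
$$\mu(R_q(\nu))\ge c\,\varepsilon^{2Ds}\,2^{-(C/s)^m}.$$
Taking $s=\frac12(\ln(e/\varepsilon))^{-1/(m+1)}$ completes the proof. ∎

### A.3 Proof of Theorem 1

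If $d$ is odd, append a zero coordinate to every example, and drop the last coordinate of every query and of the output. This preserves margins, correctness and $k$. We may therefore assume $d=2k-2$.

The choice of $m$ gives $m\ge2$ and $1/m<1-kp$. Hence $q=(m-1)/(km)$ lies in $(p,1/2]$. Apply Lemmas 1 and 2 with $\delta=1/3$. The number of queries is $TM=O_{d,p}(T\ln(3T))$, where $T=O_d(\kappa^{-1}\ln(e/\varepsilon))$. This has the stated form. ∎

### A.4 Proof of Lemma 3

Draw $v$ from the prior and use the instance $Z=\{z:\|z\|\le1,\ \langle v,z\rangle\ge\varepsilon\}$.

Suppose that $w$ does not expose $v$. Then $\nu_w(Z)\ge1-p>0$, so $w$ is not correct. Let the teacher draw honest answers from $\nu_w(\cdot\mid Z)$ and corrupted answers from
$$\frac1p\Big(\nu_w-(1-p)\,\nu_w(\cdot\mid Z)\Big).$$
This is a probability measure because $\nu_w(Z)\ge1-p$. The answer seen by the learner then has law exactly $\nu_w$. On queries that expose $v$, let the teacher answer honestly in any way.

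Consider a reference run in which every query $w$ is answered from $\nu_w$. This run is independent of $v$, and it can be coupled with the real run until a query exposes $v$. So a learner with $T$ queries succeeds only if one of the $T$ queries of the reference run, or its output, exposes $v$. This has probability at most $(T+1)\kappa$, which must be at least $2/3$. ∎

### A.5 Proof of Theorem 2

Let $\ell=2k-3$. We use only the first $\ell+1$ coordinates. The others are zero in targets and answers, and are ignored in queries.

Identify $z\in\mathbb R^{\ell+1}$ with the polynomial $z(t)=\langle\psi(t),z\rangle$, where $\psi(t)=(1,t,\dots,t^\ell)$. The target is $v_t=\psi(t)/\|\psi(t)\|$, with $t$ uniform on $[-1,1]$. Note that $z(t)\ge\varepsilon\sqrt{\ell+1}$ implies $\langle v_t,z\rangle\ge\varepsilon$.

Let $\mathcal C$ be the convex cone generated by the vectors $\psi(t)$ for $t\in[-1,1]$. It is closed, since these vectors form a compact set and have first coordinate one. Fix a query $w$.

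*Case 1: $w\notin\mathcal C$.* By separation, there is a unit vector $z$ with $\langle w,z\rangle<0$ and $z(t)\ge0$ on $[-1,1]$. Let $\nu_w$ be the point mass at $z$. By (F5), the target is exposed with probability at most $C_k\varepsilon^{1/\ell}$.

*Case 2: $w\in\mathcal C$.* By (F4), $w=\sum_{i=1}^{k-1}\rho_i\psi(t_i)$ with $\rho_i\ge0$ and $t_1<\dots<t_{k-1}$. Here we add nodes of weight zero if necessary. Put $\omega(t)=\prod_i(t-t_i)$ and define
$$z_0=\frac{\omega^2}{t-t_1},\qquad z_j=\frac{\omega^2}{(t-t_j)(t-t_{j+1})}\ \ (1\le j\le k-2),\qquad z_{k-1}=\frac{\omega^2}{t_{k-1}-t}.$$
These are $k$ nonzero polynomials of degree at most $\ell$. Each vanishes at every node, so $\langle w,z_j\rangle=0$. Scale them to norm one, and let $\nu_w$ be uniform on them.

The nodes divide the line into $k$ open intervals. Each $z_j$ is negative on just one of these intervals, a different one for each $j$. So, at any $t$, at most one $z_j$ is negative.

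If $|z_j(t)|\ge\varepsilon\sqrt{\ell+1}$ for all $j$, it follows that $\nu_w\{z:\langle v_t,z\rangle<\varepsilon\}\le1/k\le p$, and $v_t$ is not exposed. By (F5), the remaining values of $t$ have probability at most $C_k\varepsilon^{1/\ell}$.

The prior is thus $(p,C_k\varepsilon^{1/\ell})$-evasive, and Lemma 3 applies. ∎

### A.6 Proof of Theorem 3

We show that every probability measure $\mu$ on $\mathbb S$ has a $(1/k,\kappa)$-decisive query with
$$\kappa=\frac1k\left(\frac{\varepsilon}{7k}\right)^{D/k}.$$
Suppose not. Then every $w$ has a distribution $\nu_w$ on $Z_w$ with $\mu(R_{1/k}(\nu_w))<\kappa$.

Let $v_1,\dots,v_k$ be independent samples from $\mu$, and set
$$a_j=\sup_{w\in\mathbb R^D}\mathbb P\big[\|v_1+\dots+v_j-w\|\le\varepsilon/3\big],\qquad a_0=1 .$$
Suppose that $\|v_1+\dots+v_j-w\|\le\varepsilon/3$, where $1\le j\le k$. Every $z\in Z_w$ then has $\sum_{i\le j}\langle v_i,z\rangle\le\varepsilon/3$, so $\langle v_i,z\rangle<\varepsilon/2$ for some $i\le j$. Averaging over $\nu_w$ shows that some $v_i$ lies in $R_{1/k}(\nu_w)$.

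Take a union bound over $i$ and condition on $v_i$. The sum of the other $j-1$ vectors must be within $\varepsilon/3$ of $w-v_i$. Hence $a_j\le j\kappa\,a_{j-1}$, and
$$a_k\le k!\,\kappa^k<(k\kappa)^k=\big(\varepsilon/(7k)\big)^D.$$
On the other hand, $v_1+\dots+v_k$ lies in the ball of radius $k$. By (F1), $a_k\ge(1+6k/\varepsilon)^{-D}\ge(\varepsilon/(7k))^D$, a contradiction.

Now apply Lemma 1 with $q=1/k$ and $\delta=1/3$. We have $T\le2kD\ln(5/\varepsilon)(7k/\varepsilon)^{D/k}$ and $\ln(3T)\le CD\ln(7k/\varepsilon)$, which gives the bound. ∎

### A.7 Proof of Theorem 4

Fix integers $n\ge2$ and $t\ge1$, and put $\ell=2nt$. For $x\in[-1,1]^n$, let $u(x)\in\mathbb R^r$ and $\psi(x)\in\mathbb R^R$ list the monomials of degree at most $t$ and at most $\ell$, respectively. Thus
$$r=\binom{t+n}{n},\qquad R=\binom{\ell+n}{n}.$$
We identify $z\in\mathbb R^R$ with the polynomial $z(x)=\langle\psi(x),z\rangle$. Unmarked constants may depend on $n$, $t$ and $d$.

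**Lemma 6.** *For every $w\in\mathbb R^R$ and $\delta\in(0,1)$, at least one of the following holds.*

- **(a)** *There is a random polynomial $z$, always satisfying $\|z\|\le C$ and $\langle w,z\rangle\le0$, such that $\mathbb P[z(x)<\delta]\le(2R)^{1/n}/r$ for every $x\in[-1,1]^n$.*
- **(b)** *There are a polynomial $y$ of norm one, nonnegative on $[-1,1]^n$, and a constant $\theta\in[0,C\delta]$ such that $\langle w,y-\theta\rangle\le0$.*

*Proof.* If $w=0$, then (b) holds with $y=1$. If $w$ lies outside the closed cone generated by the vectors $\psi(x)$, then (b) holds by separation, with $\theta=0$.

Otherwise, by Carathéodory's theorem and after scaling $w$, we can write $w=\sum_{i=1}^R\rho_i\psi(x_i)$ for a probability vector $\rho$. In particular $\langle w,1\rangle=1$. Put $a_i=\rho_i^{1/(2n)}u(x_i)$, so that $\|a_i\|\le\sqrt r$. Every homogeneous polynomial $P$ of degree $2n$ on $\mathbb R^r$ satisfies
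$$\langle w,P\circ u\rangle=\sum_{i=1}^RP(a_i).\tag{5}$$

Let $\zeta=\delta^{1/(2n)}$. Suppose first that some unit vector $b$ has $|\langle b,a_i\rangle|\le\zeta$ for all $i$. The polynomial $\langle b,u(x)\rangle^{2n}$ is nonnegative, and by compactness its norm is at least $c$. Let $y$ be its normalization. By (5), $\theta=\langle w,y\rangle$ lies in $[0,C\delta]$, and (b) holds.

In the remaining case, $\mathrm{conv}(\pm a_i)$ contains the ball of radius $\zeta$. Take the inner product and the random vector $a$ given by (F2). Then $\|\xi\|/r\le\|\xi\|_*\le\|\xi\|/\zeta$ for all $\xi\in\mathbb R^r$. Define
$$z_a(x)=\frac1R\|u(x)\|_*^{2n}-\langle a,u(x)\rangle_*^{2n}.$$
Apply (5) to the two terms. The first contributes at most $1$, because $\|a_i\|_*\le1$. The subtracted term contributes at least $1$, because $a$ is one of the $a_i$ and $\|a\|_*=1$. Hence $\langle w,z_a\rangle\le0$. Moreover, $|z_a|\le r^n/\delta$ on the cube, so $\|z_a\|\le C/\delta$.

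Fix $x$. By Markov's inequality, $\langle a,u(x)\rangle_*^2\le(2R)^{-1/n}\|u(x)\|_*^2$ except with probability at most $(2R)^{1/n}/r$. When this inequality holds, $\|u(x)\|\ge1$ gives
$$z_a(x)\ge\frac{\|u(x)\|_*^{2n}}{2R}\ge\frac1{2Rr^{2n}} .$$
So $z=2Rr^{2n}\delta\,z_a$ satisfies (a). ∎

We return to the theorem. Assume for the moment that $(2R)^{1/n}/r\le p$ and that $B=\lfloor D/R\rfloor\ge1$. Use $B$ blocks of $R$ coordinates, and set the remaining coordinates of targets and answers to zero. The target is the normalization of $(\psi(x_1),\dots,\psi(x_B))$, where the $x_j$ are independent and uniform on the cube. Before normalization, its norm is at most $\sqrt D$.

Put $\delta=C'\varepsilon$ for a sufficiently large constant $C'$. Given a query, apply Lemma 6 to each of its blocks.

If some block satisfies (a), answer with $z/C$ in that block and zero elsewhere. Against every target, this answer has margin at least $\varepsilon$ with probability at least $1-p$. No target is exposed.

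Otherwise every block satisfies (b). Answer with $(y_j-\theta_j)_{j\le B}$, divided by a constant so that its norm is at most one. This answer lies in $Z_w$, and
$$\sum_j\big(y_j(x_j)-\theta_j\big)\ge\max_jy_j(x_j)-CB\delta .$$
Its margin is at least $\varepsilon$ unless $y_j(x_j)\le(CB+1)\delta$ for every $j$. By (F5) and independence, that event has probability at most $C\varepsilon^{B/\ell}$.

Lemma 3 now gives $Q\ge c\,\varepsilon^{-B/\ell}-1$. This inequality is also trivially true when $B=0$. In either case $B/\ell\ge D/(\ell R)-1$.

It remains to choose the parameters. Take $n$ with $2/(n-1)\le\gamma$. Since $R\le(3nt)^n$ and $r\ge(t/n)^n$,
$$\frac{(2R)^{1/n}}r\le6n^{n+1}t^{1-n}.$$
The right side is at most $p$ for $t=\lceil(6n^{n+1}/p)^{1/(n-1)}\rceil$. With this choice,
$$\ell R\le C_nt^{n+1}\le C_n'\,p^{-(n+1)/(n-1)}\le C_n'\,p^{-1-\gamma}.$$
The theorem follows with $c_\gamma=1/C_n'$. ∎

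### A.8 Proof of Theorem 5

Let $k=\lceil1/p\rceil$ and $n=\lfloor D/(2k)\rfloor$. Since $2\le k\le3/(2p)$, we have $n\ge pD/3-1$. The bound is trivial if $n=0$, so assume $n\ge1$.

Use $n$ blocks of $2k$ coordinates and ignore the rest. In each block, choose one *special* coordinate uniformly and independently. Let $u$ equal $12k$ on the special coordinates and $-1$ on the other coordinates of the blocks. The target is $u/\|u\|$. Note that $\|u\|^2\le146nk^2\le49D^2$, so $1/\|u\|\ge\varepsilon$. Fix a query $w$.

Suppose that some block has at least $k$ coordinates with $w_i\ge0$. Fix $k$ of them, and answer $-e_i$ for a uniformly random one. Each such answer lies in $Z_w$. All but at most one of them have margin $1/\|u\|\ge\varepsilon$. Since $1/k\le p$, no target is exposed.

Otherwise every block has more than $k$ coordinates with $w_i<0$. Let $z$ be the indicator vector of all these coordinates, and answer $z/\|z\|\in Z_w$. Let $X$ count the special coordinates in the support of $z$. It is a sum of $n$ independent indicators, each with mean above $1/2$. So $\mathbb P[X<n/4]\le e^{-n/8}$. When $X\ge n/4$,
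$$\langle u,z\rangle\ge12kX-2kn\ge kn\ge\sqrt{2kn}\ge\|z\|,$$
and the margin is again at least $1/\|u\|\ge\varepsilon$.

The prior is therefore $(p,e^{-n/8})$-evasive, and Lemma 3 applies. ∎

### A.9 Proof of Corollary 3

*The grid problem.* Consider the system $\langle w,z\rangle\ge1$, with $z$ ranging over the positive grid points. It is feasible and has a vertex solution. By Cramer's rule, the entries of that solution are at most $D!\,N^D$ in absolute value. The normalized margin is therefore at least $N^{-O(d)}$ for large $N$, and Theorem 1 gives the upper bound.

For the lower bound, use the construction of Appendix A.5 with $\varepsilon=4\sqrt D/N$. Scale each query $w$ to norm one, and treat the zero query as any fixed unit query. Replace each answer $z$ by the integer point $z'$ nearest to $\frac N2(z-\frac\varepsilon2w)$.

Then $z'$ lies in the grid and $\langle w,z'\rangle\le-\sqrt D/2$. Whenever $\langle v,z\rangle\ge\varepsilon$, we also have $\langle v,z'\rangle\ge\sqrt D/2$. An arbitrarily small perturbation of $v$ preserves these positive signs and leaves no grid point on the boundary. The proof of Lemma 3 now applies, with $Z$ the set of positive grid points.

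*The feasibility problem.* Let $Z$ consist of the vectors $(g,-b)/\sqrt2$ for which $\|g\|=1$, $|b|\le1$ and $\langle g,y\rangle\ge b$ on $K$. If $K$ contains the ball of radius $\varepsilon$ around $y^*$, the normalization of $(y^*,1)$ has margin at least $\varepsilon/2$ on $Z$.

A query $(x,x_0)$ with $\|x\|\ge x_0$ has the known counterexample $(-x/\|x\|,1)/\sqrt2$. If $x=0$, any unit vector can replace $-x/\|x\|$. Every other query is correct exactly when $x/x_0\in K$, and a separating hyperplane through $x/x_0$ gives a counterexample. Theorem 1 gives the upper bound.

For the lower bound, let $K$ be the open ball of radius $\varepsilon/(2\sqrt d)$ around $(t,\dots,t^\ell,0,\dots,0)/(2\sqrt d)$. Treat a query $x$ as $w=(1,2\sqrt d\,x)$ in Appendix A.5. An answer $z$ defines the affine function $y\mapsto\langle(1,2\sqrt d\,y),z\rangle$. This function is nonpositive at $x$, and it is positive on $K$ whenever $\langle v_t,z\rangle\ge\varepsilon$. The proof of Lemma 3 applies once more. Rescaling $\varepsilon$ by a constant finishes the proof. ∎
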